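# About the robustness of estimators that maximize a criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Birgé (2018) showed that the Maximum Likelihood Estimator (MLE) on a finite net behaves well under a $\chi^2$-approximation condition, and that Hellinger approximation does not suffice. We determine what can be gained by replacing the likelihood with an arbitrary score, possibly randomized, that depends on the data and on the candidate but not on the other candidates.

Consider $N$ densities on $[0,1]$ with pairwise Hellinger affinities at most $\tau$, one of which generates the data up to a proportion $\varepsilon\le 1/2$ of gross errors, with $\tau<1-\varepsilon$. Once the sample size exceeds a multiple of $\log N$, the best probability of identifying this density that a score can guarantee over all such families is of exact order
$$N^{-\gamma},\qquad \gamma=\log(1-\varepsilon)/\log\tau .$$
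This order is attained by the MLE that uses about $\log N/\log(1/\tau)$ observations and discards the others. That estimator is minimax among scores up to a factor tending to one when $\varepsilon\to0$ with $\tau$ fixed. We obtain the corresponding law under Hellinger misspecification. The proof rests on a version of Arrow's dictatorship theorem for invariant random orders.

## 1 Introduction

Suppose that we observe $\boldsymbol X=(X_1,\dots,X_n)$, i.i.d. with unknown distribution $P^\star$, and must choose an estimate in a finite set $\mathscr M$ of candidates, typically a net for a larger model. There are two classical ways to proceed. One gives each candidate a score and keeps the best, as the MLE does. The other confronts the candidates with each other by means of tests.

The first way is simpler, but its known guarantees are weaker. For procedures based on robust tests, it is enough that some candidate be close to $P^\star$ in Hellinger distance. The analysis of the discretized MLE by Birgé (2018) requires closeness in $\chi^2$-divergence, and his Example 4 shows that Hellinger closeness cannot replace it. One might blame the logarithm and hope that trimming, penalization, a goodness-of-fit check or some yet unknown score would give the first approach the generality of the second.

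We show that this is impossible, and we compute the best performance that scores can guarantee. It is polynomially small in the number $N$ of candidates, with an explicit exponent, however large the sample is (Theorems 1 and 2). Likelihood itself attains this performance, provided that it is computed from a number of observations of order $\log N$. Three consequences follow.

- In the worst case, the best score multiplies the squared Hellinger approximation error by a factor of order $\log N$.
- The $\chi^2$-condition of Birgé (2018) cannot be dropped by changing the score, even for nets of bounded metric dimension.
- A procedure that chooses among the winners of several scores needs of order $N^\gamma$ scores to succeed with a fixed probability.

All these statements concern scores that are fixed before the candidates are given. The worst case is taken over sets of candidates, which may depend on $n$.

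## 2 Models and criteria

### 2.1 Two estimation problems

Let $\mathscr D$ be the set of probabilities on $[0,1]$ having a Lebesgue density. We fix a version $q$ of the density of each $Q\in\mathscr D$. The Hellinger affinity and distance are given by $\rho(P,Q)=\int\sqrt{pq}$ and $h^2=1-\rho$. Throughout, $P^\star\in\mathscr D$, the set $\mathscr M\subset\mathscr D$ has $N\ge2$ elements and the estimator $\widehat Q$ takes its values in $\mathscr M$.

**The contamination problem**, with parameters $\varepsilon,\tau\in(0,1)$. Distinct elements of $\mathscr M$ have affinity at most $\tau$, and $P^\star=(1-\varepsilon)Q^\star+\varepsilon R$ with $Q^\star\in\mathscr M$ and $R\in\mathscr D$. The estimator *succeeds* if $\widehat Q=Q^\star$.

**The Hellinger problem**, with parameters $0<\eta<r<1$. We only assume that $\min_{Q\in\mathscr M}h(P^\star,Q)\le\eta$. The estimator *succeeds* if $h(P^\star,\widehat Q)<r$.

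When treating both problems at once, we link their parameters by
$$1-\varepsilon=(1-\eta^2)^2,\qquad \tau=\frac{1-r^2}{1-\eta^2},\qquad\text{and we set}\quad \gamma=\frac{\log(1-\varepsilon)}{\log\tau}. \tag{1}$$

### 2.2 Criteria

Only the ordering induced by a score matters. To allow for randomization, let $U$ be an auxiliary random element independent of $\boldsymbol X$.

**Definition 1.** *A criterion for $n$ observations is a family of total orders $\prec_{x,u}$ on $\mathscr D$, indexed by the values $(x,u)$ of $(\boldsymbol X,U)$, such that $\{(x,u):Q\prec_{x,u}Q'\}$ is measurable for all $Q,Q'$. The associated estimator $\widehat Q$ is the largest element of $\mathscr M$ for $\prec_{\boldsymbol X,U}$. The rank of $Q\in\mathscr M$ is one plus the number of larger elements of $\mathscr M$.*

Any measurable score with values in $[-\infty,+\infty]$ defines a criterion, ties being broken by a fixed order or uniformly at random. We require no additivity, symmetry or continuity. The criterion may depend on $n$, $N$ and the parameters of the problem.

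**Example 1.** The likelihood is a criterion, and so are its trimmed and truncated versions, with or without a penalty depending on $Q$. Other examples are the least squares contrast and the distance from $Q$ to any preliminary estimator built from the data alone.

**Example 2.** Attach to each $Q$ a neighbourhood, such as a Hellinger ball, together with a sieve or a prior on it. Scoring $Q$ by the maximized, cross-validated or marginal likelihood of its neighbourhood again gives a criterion.

**Example 3** (a procedure of another kind). In the contamination problem, assume that $\Delta=(1-\varepsilon)(1-\tau)-\varepsilon>0$. For a pair $Q,Q'$ in $\mathscr M$, the set $A=\{q>q'\}$ satisfies $Q(A)-Q'(A)\ge h^2(Q,Q')\ge 1-\tau$. The possible values of $P^\star(A)$ when $Q^\star=Q$ and when $Q^\star=Q'$ are therefore separated by a gap of length at least $\Delta$. Compare the empirical frequency of $A$ with the middle of this gap. By Hoeffding's inequality,
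$$\mathbb P[Q^\star\text{ wins all its comparisons}]\ge1-N\exp[-n\Delta^2/2]. \tag{2}$$
These comparisons need not be transitive, so they need not define a criterion.

### 2.3 About earlier work

General risk bounds for likelihood methods measure approximation in a sense stronger than Hellinger distance: see Barron and Cover (1991), Wong and Shen (1995), Birgé (2018) and Kaji (2026). The robust tests of Huber (1965) and the estimators of Le Cam (1973), Yatracos (1985), Birgé (2006), Baraud, Birgé and Sart (2017) and Compton and Li (2026) avoid this. They all use statistics built from pairs of hypotheses.

Two recent papers are close to our question. Aiyer, Mansour, Moran and Shao (2026) study scores for generative models. They show that the likelihood score cannot compare two models in total variation up to any constant factor, although a pairwise procedure can. Whitmeyer (2026) characterizes selection by expected log-likelihood through axioms that include independence of irrelevant alternatives, for rules that are given the true distribution. Our aim is the finite-sample minimax performance of the class of all scores.

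Several of our tools have predecessors. Proposition 3 is a relative of the theorems of Arrow (1950) and Wilson (1972), of the lexicographic Ramsey theorem of Fishburn and Graham (1993) and, in dimension one, of the work of Jacka and Warren (2007). Lemma 1 is a special case of the conditional independence studied by Jahel and Tsankov (2022). Sequences as in Lemma 2 appear in Jakobsen, Sørensen and Conitzer (2016). Finally, $\gamma$ has the form of the exponent of locality-sensitive hashing (Indyk and Motwani, 1998), and our use of the positivity of a resampling operator recalls O'Donnell, Wu and Zhou (2014). We prove all the statements that we use.

## 3 The MLE on a few observations

Let $\widehat Q_m$ maximize $\prod_{i\le m}q(X_i)$ over $\mathscr M$, where $1\le m\le n$.

**Proposition 1.** *If $N\tau^m\le1$, then in both problems $\widehat Q_m$ succeeds with probability at least $(1-\varepsilon)^m(1-N\tau^m)^2$.*

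*Proof.* In the contamination problem, $(P^\star)^{\otimes m}\ge(1-\varepsilon)^m(Q^\star)^{\otimes m}$. Under $(Q^\star)^{\otimes m}$, Markov's inequality for the square root of the likelihood ratio shows that a given competitor reaches the likelihood of $Q^\star$ with probability at most $\tau^m$. A union bound concludes.

In the Hellinger problem, set $L_Q=\prod_{i\le m}(q/p^\star)(X_i)$, so that $\mathbb E[L_Q]\le1$ and $\mathbb E[\sqrt{L_Q}]=\rho^m(P^\star,Q)$. Let $Q_0\in\mathscr M$ satisfy $h(P^\star,Q_0)\le\eta$ and let $S$ be the event of success. Outside $S$, we have $L_{Q_0}\le L_Q$ for some $Q$ with $h(P^\star,Q)\ge r$. By the Cauchy–Schwarz inequality,
$$\sqrt{\mathbb P[S]}\ \ge\ \mathbb E\big[\sqrt{L_{Q_0}}\,\mathbb 1_S\big]\ \ge\ (1-\eta^2)^m-N(1-r^2)^m, \tag{3}$$
and the right-hand side equals $(1-\varepsilon)^{m/2}(1-N\tau^m)$. □

When $\gamma<1$, the choice
$$m=\left\lceil\frac{\log(2N/\gamma)}{\log(1/\tau)}\right\rceil \tag{4}$$
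gives $N\tau^m\le\gamma/2$ and $(1-\varepsilon)^m\ge(1-\varepsilon)(\gamma/2N)^\gamma$. The probability of success is then at least
$$\underline C\,N^{-\gamma}\qquad\text{with}\quad\underline C=(1-\varepsilon)(1-\gamma/2)^2(\gamma/2)^\gamma. \tag{5}$$
This estimator simply bets that the first $m$ observations contain no gross error.

## 4 The performance of an arbitrary criterion

### 4.1 The main results

In both theorems we assume that
$$0<\varepsilon\le1/2\quad\text{and}\quad0<\tau<1-\varepsilon,\qquad\text{and we set}\quad\overline C=(1-\gamma)^{-2}(2/\varepsilon)^\gamma. \tag{6}$$
Then $0<\gamma<1$. In the Hellinger problem, (6) holds whenever $\eta\le1/2$ and $\sqrt3\,\eta\le r<1$.

**Theorem 1.** *Assume (6) and let $n\ge1$, $N\ge2$, $k\ge1$ and $\delta>0$. For any criterion, there exist a set $\mathscr M=\{Q_1,\dots,Q_N\}$ of distributions with positive histogram densities and $R\in\mathscr D$ such that, with $P^\star=(1-\varepsilon)Q_1+\varepsilon R$,*
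$$\rho(Q_a,Q_{a'})<\tau\quad(a\ne a'),\qquad\rho(P^\star,Q_a)<\tau\sqrt{1-\varepsilon}\quad(a\ge2), \tag{7}$$
*and*
$$\mathbb P[Q_1\text{ has rank at most }k]\le\overline C\,(k/N)^\gamma+\delta .$$

For either problem, let $S_n(N)$ be the supremum over criteria of the infimum, over all instances of the problem, of the probability of success.

**Theorem 2.** *Assume (6) and define $m$ by (4). In both problems, for all $N\ge2$ and $n\ge m$,*
$$\underline C\,N^{-\gamma}\le S_n(N)\le\overline C\,N^{-\gamma}.$$
*The upper bound holds for all $n\ge 1$, and $\widehat Q_m$ achieves the lower bound. If $\varepsilon\to0$ while $\tau$ stays in a compact subset of $(0,1)$, then $\underline C$ and $\overline C$ tend to one. In that case $\widehat Q_m$ is minimax among criteria up to a factor $1+o(1)$, uniformly in $N$ and $n\ge m$.*

*Proof.* The lower bound is (5). For the upper bound, apply Theorem 1 with $k=1$ and let $\delta\to0$. The instance it provides also belongs to the Hellinger problem, since $\rho(P^\star,Q_1)\ge\sqrt{1-\varepsilon}=1-\eta^2$. By (7), all the other candidates are at distance more than $r$ from $P^\star$. The last assertion holds because $\gamma$ is then of order $\varepsilon$. □

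For instance, if $r=A\eta$ with $A>\sqrt3$, the exponent $\gamma$ tends to $2/(A^2-1)$ as $\eta\to0$.

**Remark.** The histograms of Theorem 1 have a very large number of cells, which depends on $n$. Some such dependence is necessary. For a fixed instance and $n\to\infty$, the distance to a consistent density estimator is a criterion that finds the candidate closest to $P^\star$. The theorem also leaves room for criteria adapted to a particular class of densities, and for nets adapted to a particular criterion.

### 4.2 From criteria to invariant orders

Let $I=\{0,1,\dots,n\}$ and $T=\mathbb Q^I$. Let $\Gamma$ be the group acting on $T$ by a separate increasing bijection of $\mathbb Q$ on each coordinate.

**Definition 2.** *An invariant order is a random total order $\prec$ on $T$ whose distribution is preserved by $\Gamma$.*

A point of $T$ stands for a candidate. Its coordinate $i\ge1$ represents the height of its density at $X_i$, and its coordinate $0$ represents its shape away from the observations.

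Consider the following variables, for $1\le i\le n$ and $2\le a\le N$, independent of each other and of the order:

- signs $s_i$ with $\mathbb P[s_i=1]=\varepsilon$, and uniform signs $s'_a$;
- Bernoulli variables $b_{i,a}$ with parameter $\tau$;
- uniform permutations $\sigma_i$ of $\{1,\dots,N\}$.

Define points $y^1,\dots,y^N$ of $T$ by
$$y^1=0,\qquad y^a_0=s'_a\,a,\qquad y^a_i=s_i(1-b_{i,a})\,\sigma_i(a)\quad(a\ge2,\ i\ge1). \tag{8}$$
Thus, at each observation, a competitor has the same height as the true candidate with probability $\tau$. Otherwise it is lower at a regular observation ($s_i=-1$) and higher at a gross error ($s_i=1$). Let $p(\prec)$ be the probability that $y^1$ has rank at most $k$ among $y^1,\dots,y^N$, computed over both the order and these variables.

The next proposition, like the other auxiliary results of this section, is proved in Section 5.

**Proposition 2.** *Fix $n,N,k$, numbers $\varepsilon,\tau\in(0,1)$ and a criterion. There is an invariant order with the following property. For every $\delta\in(0,1-\tau)$, one can find positive histograms $Q_1,\dots,Q_N$ and $R\in\mathscr D$ such that $\rho(Q_a,Q_{a'})\le\tau+\delta$ for $a\neq a'$, $\rho(R,Q_a)\le\delta$ for all $a$ and, when $P^\star=(1-\varepsilon)Q_1+\varepsilon R$,*
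$$\mathbb P[Q_1\text{ has rank at most }k]\le p(\prec)+\delta .$$

### 4.3 How does an invariant order compare two points?

We realize the order on the space of all total orders on $T$, on which $\Gamma$ acts. For a finite set $A\subset I\times\mathbb Q$, let $\Gamma_A$ be the subgroup that fixes the value $t$ in coordinate $i$ for every $(i,t)\in A$. Let $\mathcal F_A$ be the $\sigma$-algebra of events that are a.s. invariant under each element of $\Gamma_A$. For $y\in T$ and $F\subset I$, write $[y]_F=\{(i,y_i):i\in F\}$ and $[y]=[y]_I$.

**Lemma 1.** *If $V$ is bounded and $\mathcal F_A$-measurable, then $\mathbb E[V|\mathcal F_B]=\mathbb E[V|\mathcal F_{A\cap B}]$ for every finite $B$.*

A *field* is a family $(V(y))_{y\in T}$ of measurable functions of the order such that $V(gy)(g\!\prec)=V(y)(\prec)$ a.s., for all $g\in\Gamma$ and $y\in T$. In particular, $V(y)$ is $\mathcal F_{[y]}$-measurable.

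Suppose that $y$ and $z$ agree exactly on the coordinates in $F$. Some element of $\Gamma_{[y]_F}$ sends $y$ to $z$. For a bounded real field, Lemma 1 therefore gives
$$\mathbb E[V(z)|\mathcal F_{[y]}]=\mathbb E[V(y)|\mathcal F_{[y]_F}],\qquad\mathbb E[V(y)V(z)]=\mathbb E\Big[\mathbb E[V(y)|\mathcal F_{[y]_F}]^2\Big]. \tag{9}$$
Applying this to bounded functions of a vector-valued field $V$, we see that $V(y)$ and $V(z)$ are conditionally i.i.d. given $\mathcal F_{[y]_F}$. Moreover, the conditional distribution of $V(z)$ given $\mathcal F_{[y]}$ depends on $z$ only through $F$.

**Proposition 3.** *For every invariant order there are bounded real fields $\xi_l$ and fields $\iota_l\in I$, $e_l\in\{-1,1\}$, $1\le l\le n+1$, with the following almost sure properties. For each $y$, the indices $\iota_1(y),\dots,\iota_{n+1}(y)$ are distinct. Any two distinct points $y,z$ are compared by running the stages $l=1,2,\dots$ below until a decision is reached.*

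*(a) If $\xi_l(y)\ne\xi_l(z)$, the point with the larger value of $\xi_l$ is the larger one. We say that a label decides.*

*(b) Otherwise, $(\iota_l,e_l)$ takes the same value $(i,e)$ at $y$ and $z$. If $y_i\ne z_i$, then $y\prec z$ if and only if $ey_i<ez_i$, and we say that coordinate $i$ decides. If $y_i=z_i$, one goes to the next stage.*

The order is thus a succession of dictators, interleaved with random labels. Let $\Theta=(\xi_l,\iota_l,e_l)_{l\le n+1}$. What decides between $y$ and $z$ is a function of $\Theta(y)$, $\Theta(z)$ and the set of coordinates on which the two points agree.

Now let $F$ be a random subset of $\{1,\dots,n\}$, independent of the order, that contains each index independently with probability $\tau$. Let $z$ agree with $y$ exactly on $F$, and set
$$w_+(y)=\mathbb P[\text{a label decides in favour of }z\,|\,\mathcal F_{[y]}],\qquad w_i(y)=\mathbb P[\text{coordinate }i\text{ decides}\,|\,\mathcal F_{[y]}].$$
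By the remarks following (9), these are fields, and they do not depend on how $z$ is chosen given $F$.

The key estimate says that $m$ dictators cannot, with substantial probability, leave a fraction of the competitors much smaller than $\tau^m$.

**Proposition 4.** *Let $m\ge0$, let $J$ be a field of subsets of $\{1,\dots,n\}$ with $|J|\le m$, and set $W=w_++\sum_{i\in I\setminus J}w_i$. Then*
$$\mathbb P[W(y)\le t]\le2t\,\tau^{-m}\qquad\text{for all }t>0 .$$

*Proof of Theorem 1.* It suffices to show that, under (6), every invariant order satisfies
$$p(\prec)\le\overline C\,(k/N)^\gamma. \tag{10}$$
Indeed, the right-hand side is continuous in $\tau$. We may then apply Proposition 2 with a slightly smaller value of $\tau$ and a small $\delta$, and (7) follows from $\rho(P^\star,Q_a)\le\sqrt{1-\varepsilon}\,\rho(Q_1,Q_a)+\rho(R,Q_a)$.

All fields are now evaluated at $y^1=0$, and $\mathcal F=\mathcal F_{[0]}$. Let $\bar e_i$ be the sign $e_l$ of the stage at which $\iota_l=i$. The sets $[y^a]\setminus[0]$, $a\ge2$, are disjoint. By Lemma 1, given $\mathcal F$, the $s_i$ and the $\sigma_i$, the events $\{y^1\prec y^a\}$ are therefore independent. By Proposition 3, their common probability is
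$$\pi=w_++\frac{w_0}2+\sum_{i=1}^nw_i\,\mathbb 1\{s_i=\bar e_i\}.$$
A binomial variable $Y$ with parameters $N-1$ and $\pi$ satisfies $\mathbb E[1/(1+Y)]\le1/(N\pi)$. Hence
$$p(\prec)\le\mathbb E\left[1\wedge\frac k{N\pi}\right]. \tag{11}$$

Let $d_1\ge\dots\ge d_n$ be the rearrangement of $w_1,\dots,w_n$, and put $d_j=0$ for $j>n$. Given $\mathcal F$, the events $\{s_i=\bar e_i\}$ are independent, each with probability at least $\varepsilon$ because $\varepsilon\le1/2$. In (11) we may thus replace $\pi$ by
$$\pi'=w_++\frac{w_0}2+\sum_{j\ge1}c_jd_j,$$
where the $c_j$ are i.i.d. Bernoulli variables with parameter $\varepsilon$, independent of $\mathcal F$. Let $Z$ be the number of zeros preceding the first one in $(c_j)$. For $m\ge0$, set $D_m=\sum_{j>m}d_j$ and $W_m=w_++w_0+D_m$. We claim that
$$\mathbb E[1/\pi'\,|\,\mathcal F,\,Z=m]\le1/(\varepsilon W_m). \tag{12}$$

This is clear if $D_m=0$. Otherwise, regard the $d_j$ as fixed and take a new Bernoulli sequence $(c'_j)$ with parameter $\varepsilon$. For $j>m$ with $d_j>0$, set $V_j=d_j+\sum_{j'>m,\,j'\ne j}c'_{j'}d_{j'}$. Given $Z=m$, the sum $\sum c_jd_j$ is distributed as $V_{m+1}$. Since $d_j\le d_{m+1}$, exchanging $c'_j$ and $c'_{m+1}$ shows that $V_j$ is stochastically smaller than $V_{m+1}$. Therefore, with $0/0=0$,
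$$\varepsilon D_m\,\mathbb E\Big[\frac1{V_{m+1}}\Big]\le\sum_{j>m,\ d_j>0}\mathbb E\Big[\frac{\varepsilon d_j}{V_j}\Big]=\mathbb E\left[\frac{\sum_{j>m}c'_jd_j}{\sum_{j>m}c'_jd_j}\right]\le1 .$$
Put $c=w_++w_0/2$. The function $x\mapsto1/(c+1/x)$ is concave and increasing. By Jensen's inequality, the left-hand side of (12) is at most $1/(c+\varepsilon D_m)\le 1/(\varepsilon W_m)$, which proves the claim.

Apply Proposition 4, with $J$ the set of indices of the $m\wedge n$ largest among $w_1,\dots,w_n$, ties being broken by index. It shows that $W_m$ is stochastically larger than $\tau^mU_1/2$, where $U_1$ is uniform on $[0,1]$. Take $U_2$ uniform as well, with $U_1,U_2,Z$ independent, and let $x=2k/(\varepsilon N)$. Since $Z$ is independent of $\mathcal F$, (11) and (12) give
$$p(\prec)\le\mathbb E\left[1\wedge\frac{k}{N\varepsilon W_Z}\right]\le\mathbb E\left[1\wedge\frac{x\tau^{-Z}}{U_1}\right]=\mathbb P\left[\tau^{-Z}\ge\frac{U_1U_2}x\right].$$
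Finally, $\mathbb P[Z\ge m]=(1-\varepsilon)^m=\tau^{\gamma m}$, so that $\mathbb P[\tau^{-Z}\ge v]\le v^{-\gamma}$ for all $v>0$. It follows that
$$p(\prec)\le x^\gamma\,\mathbb E\big[(U_1U_2)^{-\gamma}\big]=x^\gamma(1-\gamma)^{-2},$$
which is (10). □

### 4.4 Some consequences

We first fix the confidence level and look at the loss.

**Corollary 1.** *Let $\alpha\in(0,1)$. There is $N_0(\alpha)$ such that the following holds for all $N\ge N_0(\alpha)$, $n\ge1$ and $\eta\in(0,1)$.*

*(i) For every criterion there are $\mathscr M$ and $P^\star$, with $|\mathscr M|=N$ and $h(P^\star,\mathscr M)\le\eta$, such that*
$$\mathbb P\left[h^2(P^\star,\widehat Q)\ge\frac12\left(1\wedge\frac{\eta^2\log N}{\log(1/\alpha)}\right)\right]\ge1-\alpha .$$

*(ii) Some criterion satisfies, for all such $\mathscr M$ and $P^\star$,*
$$\mathbb P\left[h^2(P^\star,\widehat Q)\le\left(\frac{8\eta^2}\alpha\vee\frac1n\right)\log\frac{4N}\alpha\right]\ge1-\alpha .$$

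*Proof.* Let $\lambda=\log(1/\alpha)$ and $\eta_N^2=\lambda/\log N$. In the Hellinger problem with parameters $\eta_N$ and $r^2=1/2$, the bound $\overline CN^{-\gamma}$ tends to $\exp[-2\lambda/\log2]<\alpha$. This proves (i) for $\eta\ge\eta_N$.

If $\eta<\eta_N$, transform each observation $X$ independently. With probability $\theta=\eta^2/\eta_N^2$ replace it by $X/2$, and otherwise by a uniform point of $(1/2,1]$. The induced map on $\mathscr D$ is one-to-one and multiplies $h^2$ by $\theta$. Applying the given criterion to the transformed sample and candidates defines a new criterion. The image of a bad instance for this new criterion, with parameter $\eta_N$, satisfies (i).

For (ii), take $m=n\wedge\lfloor\alpha/(4\eta^2)\rfloor$ and $r^2=m^{-1}\log(4N/\alpha)$. The claim is trivial if $m=0$ or $r\ge1$. Otherwise the right-hand side of (3) is at least $1-\alpha/2$, and $1/m\le(8\eta^2/\alpha)\vee(1/n)$. □

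Assumption 1 of Birgé (2018) consists of Hellinger approximation, $\chi^2$-approximation and a bound $\exp[Dx^2]$ on the number of net points in balls of radius $x\eta$. Without the second condition, the other two do not guarantee consistency for any criterion.

**Corollary 2.** *Let $n$ be larger than some universal constant and $\eta^2=50/n$. For every criterion there are a model, an $\eta$-net $\mathscr M$ for it satisfying*
$$|\{Q'\in\mathscr M:h(Q,Q')<x\eta\}|\le\exp[4x^2]\qquad\text{for all }Q\in\mathscr M,\ x>0,$$
*and a distribution $P^\star$ in the model such that $\mathbb P[h^2(P^\star,\widehat Q)>1/2]\ge0.9$. On the same net, and for every distribution of the model, the procedure of Example 3 has Hellinger error at most $\eta$ with probability at least $1-e^{-n/25}$.*

*Proof.* Apply Theorem 1 with $\varepsilon=\eta^2$, $\tau=1/2$, $k=1$ and $N=\lfloor e^{n/25}\rfloor$. Then $\overline CN^{-\gamma}$ tends to $\exp[-2/\log2]<0.06$. Take for the model all the distributions $(1-\varepsilon)Q_a+\varepsilon R'$ with $R'\in\mathscr D$. The set $\mathscr M$ is an $\eta$-net for it, since $1-\sqrt{1-\varepsilon}\le\eta^2$.

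If $x^2\eta^2\le1/2$, the ball contains a single point of $\mathscr M$. Otherwise $\log N\le2/\eta^2<4x^2$. The last assertion follows from (2), since $\Delta\ge0.4$ for large $n$. □

One may finally try to use several criteria to draw up a short list, and then choose from this list by any method.

**Corollary 3.** *Consider the contamination problem under (6). Given $L$ criteria, list the $k$ best candidates for each. The infimum over instances of the probability that $Q^\star$ is listed is at most $L\overline C(k/N)^\gamma$. Conversely, if $n\ge Lm$ with $m$ as in (4), there are $L$ criteria whose winners include $Q^\star$ with probability at least $1-\exp[-L\underline CN^{-\gamma}]$ in every instance.*

*Proof.* Apply Theorem 1 to the criterion that picks one of the $L$ criteria uniformly at random, and use a union bound. For the converse, apply (5) to $L$ disjoint blocks of $m$ observations. □

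## 5 Additional proofs

### Proof of Proposition 2

We need an increasing sequence whose values reveal almost nothing about their positions in the sequence. In this proof, distances between distributions are in total variation.

**Lemma 2.** *For all $K\ge1$ and $\delta>0$, there are random positive integers $\varphi(1)<\dots<\varphi(K)$, with finitely many possible values, such that the distributions of any two subsequences of the same length are within $\delta$.*

*Proof.* The case $K=1$ is trivial. Let $\psi$ be a solution for $K-1$ and $\delta/2$, and let $\psi(0)$ be a constant integer exceeding all its possible values. Fix an integer $H\ge2$. Given $\psi$, let $G_0,\dots,G_{K-1}$ be independent, with $G_j$ uniform on $\{1,\dots,H^{\psi(j)}\}$. Set $\varphi(j)=G_0+\dots+G_{j-1}$.

For $j_1<\dots<j_p$, the variables $\varphi(j_1),\ \varphi(j_2)-\varphi(j_1),\dots,\varphi(j_p)-\varphi(j_{p-1})$ are sums over disjoint blocks of the $G_j$. Their terms of largest range are $G_0,G_{j_2-1},\dots,G_{j_p-1}$. In each block, the other terms add up to at most $2/H$ times this range, so deleting them changes the joint distribution by at most $2K/H$.

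The distribution of the remaining terms is the image of that of $(\psi(j_2-1),\dots,\psi(j_p-1))$ under a kernel depending only on $p$. Two subsequences of length $p$ are therefore within $\delta/2+4K/H$, and it suffices to take $H$ large. □

*Step 1: marks.* Fix $K\ge N$. Take a sequence as in Lemma 2, indexed by $\{-K,\dots,K\}$, with accuracy $1/K$. Replacing $\varphi$ by $K^\varphi$, we may assume that $\varphi(j+1)\ge K\varphi(j)$. Let $\varphi_{\max}$ be its largest possible value.

A *mark* is a quadruple $\omega=(s,b,\sigma,\varphi)$, where $s=\pm1$, $b\in\{0,1\}^K$ and $\sigma$ is a permutation of $\{1,\dots,K\}$. Let $\kappa_\pm$ be the distribution under which $s=\pm1$, the $b_a$ are Bernoulli with parameter $\tau$, $\sigma$ is uniform and $\varphi$ is as above, all independently. Define
$$\ell_a(\omega)=\varphi\big(s(1-b_a)\sigma(a)\big),\qquad1\le a\le K,$$
and let $\nu$ be the probability proportional to
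$$\frac1{\varphi(0)}\cdot\kappa_-+\frac1{K\varphi_{\max}}\,\kappa_+ .$$
It has finite support, and under $\nu$ the vector $(\ell_1,\dots,\ell_K)$ is exchangeable.

Let $\overline Q_a$ be the probability proportional to $\ell_a\cdot\nu$. It is proportional to the sum of $\mathbb 1\{b_a=1\}\cdot\kappa_-$ and of a measure of mass at most $2/K$. Hence $\overline Q_a$ is within $2/(K\tau)$ of $\kappa_-(\cdot\,|\,b_a=1)$. Set
$$\overline R=\nu(\cdot\,|\,s=1,b_1=1)=\kappa_+(\cdot\,|\,b_1=1),\qquad\overline P=(1-\varepsilon)\overline Q_1+\varepsilon\overline R .$$
The distributions $\kappa_-(\cdot\,|\,b_a=1)$ have pairwise affinities $\tau$ and are singular with respect to $\overline R$. Consequently, as $K\to\infty$,
$$\rho(\overline Q_a,\overline Q_{a'})\to\tau\quad(a\ne a'),\qquad\rho(\overline R,\overline Q_a)\to0. \tag{13}$$

*Step 2: a random instance.* Divide $[0,1]$ into $M$ equal cells and give them i.i.d. marks $\omega_1,\dots,\omega_M$ with distribution $\nu$. For $a\le N$, let $Q_a$ be the histogram whose mass on cell $j$ is proportional to $\ell_a(\omega_j)$. Let $R$ be uniform on the cells with $s=1$ and $b_1=1$, or on $[0,1]$ if there is none. By the law of large numbers, the affinities between these distributions converge in probability, as $M\to\infty$, to those appearing in (13). Draw the sample from $P^\star=(1-\varepsilon)Q_1+\varepsilon R$, and let $j_i$ be the cell of $X_i$.

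Compare this with a second experiment. The cells $j_1,\dots,j_n$ are drawn uniformly without replacement, and $X_i$ is uniform in cell $j_i$. The marks are then drawn independently, from $\overline P$ in these cells and from $\nu$ in the others. On the support of the second experiment, the ratio of the two joint densities of the marks and the sample is
$$\frac{M(M-1)\cdots(M-n+1)}{M^n}\ \prod_{i=1}^n\frac{M\,P^\star(\text{cell }j_i)}{(d\overline P/d\nu)(\omega_{j_i})} .$$
By the law of large numbers for the normalizing sums of $Q_1$ and $R$, this ratio tends to one in probability under the second experiment. The distance between the two experiments therefore tends to zero.

Choose $M=M(K)$ so that this distance is at most $1/K$ and so that, with probability at least $1-1/K$, all the affinities are within $1/K$ of their limits. At a further cost of $2n/(K\tau)$, replace $\overline P$ in the second experiment by
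$$(1-\varepsilon)\,\kappa_-(\cdot\,|\,b_1=1)+\varepsilon\,\kappa_+(\cdot\,|\,b_1=1).$$
The mark $(s_i,b_i,\sigma_i,\varphi_i)$ of cell $j_i$ now has independent components, with $\mathbb P[s_i=1]=\varepsilon$ and $b_{i,1}=1$.

*Step 3: an order on a grid.* We work in this last experiment. To each
$$y\in\{1,\dots,K\}\times\{-K,\dots,K\}^n$$
associate the histogram with masses proportional to $\varphi_i(y_i)$ on cell $j_i$ and to $\ell_{y_0}(\omega_j)$ on every unobserved cell $j$. The criterion orders these histograms. Points that give the same histogram are ordered by independent uniform variables, and we use the same convention for coinciding $Q_a$ in Step 2.

This defines a random order $\prec_K$ on the grid, independent of $(s_i,b_i,\sigma_i)_{i\le n}$. The candidate $Q_a$ corresponds to the point
$$\big(a,\ (s_i(1-b_{i,a})\sigma_i(a))_{1\le i\le n}\big). \tag{14}$$

By exchangeability of $(\ell_a)$, the distribution of $\prec_K$ is invariant under permutations of the values of coordinate $0$. Its restriction to a subgrid $I_0\times\dots\times I_n$ depends on $\varphi_i$ only through the restriction of $\varphi_i$ to $I_i$. Identify two subgrids with the same side lengths by any bijection on coordinate $0$ and by increasing bijections on the others. By Lemma 2, the orders they carry have distributions within $n/K$.

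*Step 4: the limit.* Along a subsequence of values of $K$, the distribution of $\prec_K$ on $\{1,\dots,j\}^I$ converges for every $j$. By Step 3, the limits are consistent under all coordinatewise increasing embeddings. Kolmogorov's extension theorem yields an invariant order $\prec$ on $T$, whose distribution is also invariant under permutations of the values of coordinate $0$.

The points (14), $a\le N$, have finitely many possible coordinatewise order patterns. On the coordinates $1,\dots,n$, the distribution of this pattern is that of (8), for every $K$. On coordinate $0$, it only matters that the values are distinct. Along the subsequence, the probability that $Q_1$ has rank at most $k$, averaged over the random instance of Step 2, thus converges to $p(\prec)$.

By (13), the required bounds on the affinities hold with probability tending to one. For large $K$ in the subsequence, some realization of the marks therefore satisfies all the conclusions. □

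### Proof of Lemma 1

Suppose that $(i,t)\in A\setminus B$, and let $A'=A\setminus\{(i,t)\}$. Let $G$ be the orbit of $t$ in coordinate $i$ under $\Gamma_{A'}$, which is an open interval of $\mathbb Q$. For $t'\in G$, set $V_{t'}=V\circ g^{-1}$, where $g\in\Gamma_{A'}$ sends $t$ to $t'$. Almost surely this does not depend on the choice of $g$.

The group $\Gamma_{A'}$ permutes the $V_{t'}$ and is transitive on increasing pairs in $G$. Hence $\mathbb E[V_{t'}V_{t''}]$ takes a single value $c$ for $t'\ne t''$. The averages $\overline V_D$ and $\overline V_{D'}$ of the $V_{t'}$ over finite sets $D,D'\subset G$ then satisfy
$$\mathbb E\big[(\overline V_D-\overline V_{D'})^2\big]\le\big(\mathbb E[V^2]-c\big)\big(|D|^{-1}+|D'|^{-1}\big).$$
As $|D|\to\infty$, they converge in $\mathbb L_2$ to a bounded limit $\overline V$ that does not depend on the sets chosen. This limit is therefore $\mathcal F_{A'}$-measurable.

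For $t'$ close enough to $t$, we can choose $g\in\Gamma_{A'\cup B}$, so that $\mathbb E[V_{t'}|\mathcal F_B]=\mathbb E[V|\mathcal F_B]$. Taking $D$ close to $t$, we get $\mathbb E[\overline V|\mathcal F_B]=\mathbb E[V|\mathcal F_B]$. Removing the elements of $A\setminus B$ one at a time in this way, we find that $\mathbb E[V|\mathcal F_B]$ is $\mathcal F_{A\cap B}$-measurable. Since $\mathcal F_{A\cap B}\subset\mathcal F_B$, the lemma follows. □

### Proof of Proposition 3

We first build a single stage, for an invariant order on $\mathbb Q^I$ with any finite nonempty $I$. We look for fields $\xi,\iota,e$ such that, almost surely, for all $y$ and $z$:

- $z\prec y$ implies $\xi(z)\le\xi(y)$;
- $(\iota,e)$ is constant on each level set of $\xi$, and within a level set $z\prec y$ implies $ez_\iota\le ey_\iota$.

For $v\in\{-1,1\}^I$, let $\beta_v(y)=\mathbb P[x\prec y\,|\,\mathcal F_{[y]}]$, where $x$ is any point with $\operatorname{sign}(x-y)=v$. By invariance the choice of $x$ is irrelevant, and $\beta_v$ is a field. If $x$ has no coordinate in common with $y$ or with $z$, Lemma 1 shows that, a.s. on $\{z\prec y\}$,
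$$\beta_{\operatorname{sign}(x-y)}(y)-\beta_{\operatorname{sign}(x-z)}(z)=\mathbb P\big[z\prec x\prec y\,\big|\,\mathcal F_{[y]\cup[z]}\big]\ge0. \tag{15}$$
Choosing $x$ far away in the direction $v$, we see that each $\beta_v$ is nondecreasing for $\prec$. So is $\xi=\sum_v\beta_v$, and on a level set $C$ of $\xi$ the whole vector $\beta=(\beta_v)_v$ is constant. We distinguish two cases.

*Case 1: on $C$, the value $\beta_v$ depends on $v$.* Let $v^{i,\pm}$ denote $v$ with its coordinate $i$ set to $\pm1$. Let $(i,v)$ be the first pair, in a fixed enumeration, for which $\beta_{v^{i,-}}-\beta_{v^{i,+}}\ne0$. Set $\iota=i$ and let $e$ be the sign of this difference.

Suppose that $z\prec y$ in $C$ and $z_i\ne y_i$. Choose $x_i$ strictly between $z_i$ and $y_i$, and the other coordinates of $x$ far away in the direction $v$. Then (15) gives $(y_i-z_i)(\beta_{v^{i,-}}-\beta_{v^{i,+}})\ge0$, that is, $ez_i\le ey_i$.

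*Case 2: on $C$, the value $\beta_v$ does not depend on $v$.* We show that some coordinate is constant on $C$. We then let $\iota$ be the first such coordinate and set $e=1$. We use two facts, each of which holds almost surely for all the countably many points involved.

First, $C$ does not contain three points that differ pairwise in every coordinate. Indeed, fix such points $z,x,y$. The conditional probability in (15) vanishes on the $\mathcal F_{[y]\cup[z]}$-measurable event that $z\prec y$ and that $\beta(y)=\beta(z)$ has equal entries.

Second, fix distinct $y,z$ that agree exactly on $F$. Fix a sequence $(z^j)$ with $\operatorname{sign}(z^j-y)=\operatorname{sign}(z-y)$ whose terms differ pairwise in each coordinate outside $F$. Then $\xi(z)=\xi(y)$ implies that $\xi(z^j)=\xi(y)$ for infinitely many $j$. Indeed, by Lemma 1, the events $\{\xi(z^j)=\xi(y)\}$ are conditionally independent given $\mathcal F_{[y]}$. Their common conditional probability is $\mathbb P[\xi(z)=\xi(y)|\mathcal F_{[y]}]$, which is a.s. positive on $\{\xi(z)=\xi(y)\}$.

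Suppose now that no coordinate is constant on $C$. Choose distinct $y,z\in C$ whose agreement set $F$ has the smallest cardinality. If there is some $i\in F$, pick $x\in C$ with $x_i\ne y_i$. By the second fact, some $z^j\in C$ differs from $x$ at $i$ and at every coordinate outside $F$, which contradicts minimality. Hence $F=\emptyset$. But then three of the $z^j$ that lie in $C$ contradict the first fact.

*Iteration.* For $D\subsetneq I$, the restriction of $\prec$ to a fibre $\{z:z_D=y_D\}$ is an invariant order on $\mathbb Q^{I\setminus D}$, whose distribution does not depend on $y_D$. Applying the single-stage construction in each fibre, with the same measurable functions, gives fields $(\xi^D,\iota^D,e^D)$ on $T$. Starting from $D_0(y)=\emptyset$, set
$$(\xi_l,\iota_l,e_l)(y)=(\xi^D,\iota^D,e^D)(y)\ \text{ with }D=D_{l-1}(y),\qquad D_l(y)=D_{l-1}(y)\cup\{\iota_l(y)\}.$$
If $y$ and $z$ are undecided after $l-1$ stages, then by induction $D_{l-1}(y)=D_{l-1}(z)$ and the two points lie in the same fibre over this set. The single-stage properties in that fibre give (a) and (b). Since $D_{n+1}=I$, distinct points are always separated. □

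### Proof of Proposition 4

Let $F$ and $z$ be as in the definition of $w_+$ and $w_i$, and keep the notation $D_l=\{\iota_1,\dots,\iota_l\}$. Define the fields
$$g_l=\mathbb 1\{W\le t\}\ \tau^{-|J\cap D_l|/2},\qquad0\le l\le n+1 .$$
They satisfy $g_{l-1}\le g_l\le\tau^{-m/2}g_0$. Let $p=\mathbb E[g_0(y)]$ be the probability to be bounded. Let $A_l$ be the event that $y$ and $z$ are undecided after $l$ stages, and set
$$\Phi_l=\mathbb E\big[g_l(y)g_l(z)\mathbb 1_{A_l}\big].$$
By (9) and Jensen's inequality, $\Phi_0\ge p^2$. Since $0\notin F$, the points are distinct and $\Phi_{n+1}=0$.

For $1\le i\le n$, let $H_{l,i}$ be the event that $A_{l-1}$ holds, $\xi_l(y)=\xi_l(z)$, $\iota_l(y)=i$ and $i\in J(y)\cap J(z)$. We claim that
$$\mathbb E\big[g_{l-1}(y)g_{l-1}(z)\mathbb 1_{H_{l,i}}\big]\le\mathbb E\big[g_l(y)g_l(z)\mathbb 1_{H_{l,i}\cap A_l}\big]. \tag{16}$$

To prove this, condition on $F\setminus\{i\}=F'$. Write $\Theta_l=(\xi_j,\iota_j,e_j)_{j\le l}$ and consider the field
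$$f=g_{l-1}\,\mathbb 1\{\iota_l=i,\ i\in J,\ D_{l-1}\subset F'\}.$$
When $\iota_l=i$ we have $i\notin D_{l-1}$. So, whether or not $i\in F$, the integrand on the left of (16) is a.s. equal to
$$f(y)f(z)\,\mathbb 1\{\Theta_l(y)=\Theta_l(z)\}.$$
Let $\Psi(F)$ be its expectation for a given $F\in\{F',F'\cup\{i\}\}$.

The last indicator is the decreasing limit of $\sum_C\mathbb 1_C(\Theta_l(y))\mathbb 1_C(\Theta_l(z))$, where $C$ runs over nested finite partitions of the range of $\Theta_l$ with diameters tending to zero. Apply the second identity of (9) to each field $f\,\mathbb 1_C(\Theta_l)$. Its right-hand side is nondecreasing in $F$, so that in the limit $\Psi(F')\le\Psi(F'\cup\{i\})$.

Given $F'$, the left-hand side of (16) is therefore at most $\Psi(F'\cup\{i\})$. On $H_{l,i}$, the event $A_l$ holds exactly when $i\in F$, and $g_l(y)g_l(z)=\tau^{-1}g_{l-1}(y)g_{l-1}(z)$. Since $\mathbb P[i\in F\,|\,F']=\tau$, the right-hand side of (16), given $F'$, equals $\Psi(F'\cup\{i\})$. This proves the claim.

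Let $B_l$ be the event that the decision is made at stage $l$, either by a label or by a coordinate outside $J(y)\cap J(z)$. On $A_{l-1}\setminus\bigcup_iH_{l,i}$, either $A_l$ or $B_l$ holds. Together with (16), this gives
$$\Phi_{l-1}\le\Phi_l+\tau^{-m}\,\mathbb E\big[g_0(y)g_0(z)\mathbb 1_{B_l}\big].$$
The $B_l$ are disjoint. Calling $B$ their union and summing over $l$, we obtain
$$p^2\le\tau^{-m}\,\mathbb E\big[g_0(y)g_0(z)\mathbb 1_B\big].$$

Finally, let $B'$ be the event that a label decides in favour of $z$ or that a coordinate outside $J(y)$ decides. Then $B$ is the union of $B'$ and of the event obtained from it by exchanging $y$ and $z$. Given $F$, the values of the field $(\Theta,J,g_0)$ at $y$ and $z$ are exchangeable. Moreover, $\mathbb P[B'|\mathcal F_{[y]}]=W(y)$. Hence
$$p^2\le2\tau^{-m}\,\mathbb E\big[g_0(y)\mathbb 1_{B'}\big]=2\tau^{-m}\,\mathbb E\big[g_0(y)W(y)\big]\le2\tau^{-m}\,t\,p,$$
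and the conclusion follows. □
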